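# Approximation Schemes for Sequential Communication Decisions with Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must decide whether to pull an arm whose expected reward is a known linear function of covariates held by other agents. It can request these covariates one at a time, each at its own price. We give polynomial-time approximation schemes for the best adaptive strategy when the covariates are independent with known distributions. For Gaussian covariates, the sum of the communication cost and the reward lost to wrong decisions is brought within a factor $1+\epsilon$ of its minimum. Our main result concerns binary covariates, where the agent must continue until its decision is certain. This is the NP-hard problem of evaluating a linear threshold function at minimum expected cost, for which the best ratio known to us is 3. We obtain the ratio $1+\epsilon$ for arbitrary weights, probabilities and prices. The strategy is randomised, and its running time is $f(\epsilon)$ times a fixed polynomial.

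## Contents

1. Introduction
2. Background
3. Sequential Communication with Gaussian Covariates
4. Sequential Communication with Binary Covariates
5. Conclusions and Future Work

Bibliography

Appendices I–IV

# Chapter 1. Introduction

Consider a crew that must decide whether to evacuate a building, and that can poll a number of remote sensors first. Some readings matter more than others, and some cost more to obtain. The first few may settle the question. If they do not, they affect which sensor should be polled next.

The multi-agent bandit framework of [Sykulski, 2009] models such decisions. An arm's reward is linear in covariates that are spread among the agents, and an agent pays for each covariate it requests. That report chooses a batch of requests by computing the Value Of Communication (VOC) of every subset of the missing covariates. The search takes exponential time, and it does not let one answer influence the next request. So even an agent that has learnt every parameter is left with a question: can it find a nearly optimal way to communicate in polynomial time?

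We show that it can, in two settings. Both have one arm, known parameters, independent covariates and additive prices.

- **Gaussian covariates (Theorem 3.1).** The agent maximises reward less communication cost, as in the VOC. Its regret against an agent that communicates for free can be brought within a factor $1+\epsilon$ of the minimum.
- **Binary covariates (Theorem 4.1).** The agent must always make the decision that it would make with full information. Its expected communication cost can be brought within a factor $1+\epsilon$ of the minimum.

In both cases the comparison is with all adaptive strategies.

The second result is the harder one, because rounding a single weight can change the correct decision. Our proof never moves the threshold. It shows that, at any one scale of spending, the covariates can be grouped into a bounded number of *bundles* that are requested whole (Theorem 4.2). A short telescoping argument then joins the scales together.

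Chapter 2 reviews earlier work. Chapters 3 and 4 treat Gaussian and binary covariates, and Chapter 5 concludes. The supporting lemmas are proved in the appendices.

# Chapter 2. Background

The problem has been studied both as a question about the value of information and as a question about Boolean functions. We review these in turn, and then state the probability results that we use.

## 2.1 The Value of Costly Covariates

Paying to inspect the additive attributes of an object, before accepting or rejecting it, was studied in [Klabjan et al., 2014]. That paper characterises optimal rules under restrictions on the distributions. In [Chawla et al., 2024], static inspection orders for additive alternatives are shown to have guarantees that weaken as the number of components grows. Exact optimisation of the value of information is intractable even in simple graphical models [Krause and Guestrin, 2009].

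## 2.2 Evaluating Threshold Functions

Evaluating a **linear threshold function** of independent bits at minimum expected cost is NP-hard [Cox et al., 1989]. Optimal strategies are known for equal weights [Ben-Dov, 1981] and for some other ordered cases [Boros and Ünlüyurt, 1999]. For the general problem, [Deshpande et al., 2014] gave a 3-approximation, and this is the closest earlier result to ours. A constant ratio can also be achieved with a fixed order of requests [Ghuge et al., 2022]. An approximation scheme is known for the best fixed order when weights and prices are both equal [Nielsen et al., 2025].

Several of our ideas come from **stochastic knapsack and scheduling problems**. Requests in blocks and Poisson approximation were used in [Bhalgat et al., 2011; Li and Yuan, 2013], where the capacity is relaxed. Separating a few heavy variables from a nearly Gaussian remainder is the critical index method of [Servedio, 2007]. It was used in [De, 2018] to avoid relaxing the capacity in non-adaptive problems. We also use grouping by quantiles [Fernandez de la Vega and Lueker, 1981] and randomly shifted geometric phases [Sitters, 2014].

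## 2.3 Probabilistic Tools

The *Kolmogorov distance* between two random variables is the largest difference between their distribution functions. It is subadditive over independent summands. Below, $C$ is an absolute constant.

- **(F1)** A Bernoulli and a Poisson variable, both of mean $q$, can be coupled to differ with probability at most $q^2$ [Hodges and Le Cam, 1960].
- **(F2)** Let $X$ take two values and have mean zero. Let $\tau$ be the first time that a standard Brownian motion hits one of these values. The value hit has the law of $X$, with $\mathrm E\tau=\mathrm EX^2$ and $\mathrm E\tau^2\le4\mathrm EX^4$ (Skorokhod embedding; see [Durrett, 2019]).
- **(F3)** A sum of independent centred variables, each bounded by $\theta$ and with total variance $V$, is within Kolmogorov distance $C\theta/\sqrt V$ of $\mathcal N(0,V)$ (Berry–Esseen; see [Petrov, 1995]).
- **(F4)** Let independent variables each take two values at least $\theta$ apart, the less likely with probability $q_i$. Their sum lies in any given interval of length $\theta/2$ with probability at most $C(\sum q_i)^{-1/2}$ (Kolmogorov–Rogozin; see [Petrov, 1995]).

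## 2.4 Summary

These earlier guarantees lose a constant factor, restrict the instance or the strategy, or relax the threshold. Chapter 4 needs none of these concessions for threshold functions of independent bits.

# Chapter 3. Sequential Communication with Gaussian Covariates

We first define the problem and then treat Gaussian covariates. This case introduces the main device of the report, which is to run one strategy on values manufactured from the purchases of another.

## 3.1 The Sequential Communication Framework

Given the covariates, the arm has expected reward

$$Y=\alpha_0+\sum_{i=1}^p\alpha_ix_i .$$

Covariates that the agent already sees are absorbed into $\alpha_0$. The missing covariates $x_1,\dots,x_p$ are independent, and requesting $x_i$ costs $c_i>0$. All parameters are known rational numbers. We discard covariates that are constant or have $\alpha_i=0$. Write $c(S)=\sum_{i\in S}c_i$ and $c_{\min}=\min_ic_i$, and use the same notation for other sums over sets.

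A strategy requests covariates one at a time, using the values seen so far. It stops with some set $S$, and then either pulls the arm or takes reward zero. Its *regret* is

$$\mathrm E\max(Y,0)-\mathrm E\big(Y\mathbf 1\{\text{pull}\}-c(S)\big).\tag{3.1}$$

This is its expected spending plus its expected loss from wrong decisions.

## 3.2 A Strategy Based on Few Request Sets

**Theorem 3.1** *Suppose that the covariates are independent and Gaussian. For each fixed $\epsilon>0$, a strategy whose regret is at most $1+\epsilon$ times the minimum can be computed in polynomial time.*

**Proof** Take $\epsilon\le1$. It is enough to obtain the ratio $1+O(\epsilon)$. Write $Y=\mu+\sum X_i$ with $X_i\sim\mathcal N(0,v_i)$. The following lemma is proved in Appendix I.

**Lemma 3.2** *For fixed $\epsilon$, one can list in polynomial time a family $\mathcal F$ of sets that admits an inclusion-preserving map $S\mapsto\tilde S\in\mathcal F$ with*

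$$v(\tilde S)\ge v(S),\qquad c(\tilde S)\le(1+9\epsilon)c(S).$$

Take any strategy. We imitate it while holding $\tilde S$ whenever it holds $S$. By inserting independent Brownian bridges, we view the sum of the $X_i$ that we have bought as a Brownian motion at time $v(\tilde S)$. The unbought covariates extend this motion to time $\sum v_i$, where its value is $Y-\mu$.

When the given strategy requests $X_i$, we update $\tilde S$ and report the next unused increment of duration $v_i$. This increment is known because $v(\tilde S)\ge v(S)$. The reports and $Y$ have the same joint law as in a true run. Copying the final decision therefore earns the same expected reward, at no more than $1+9\epsilon$ times the cost.

It remains to optimise over strategies that move within $\mathcal F$. Let $s$ be the conditional mean of $Y$ and let $Z\sim\mathcal N(0,1)$. The least further regret from $S$ satisfies

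$$R_S(s)=\min\Big\{\mathrm E\big(\sqrt{v(S^c)}\,Z-|s|\big)_+,\ \min_{S\subsetneq S'\in\mathcal F}\Big[c(S'\setminus S)+\mathrm ER_{S'}\big(s+\sqrt{v(S'\setminus S)}\,Z\big)\Big]\Big\}.\tag{3.2}$$

Each term is even in $s$ and non-increasing in $|s|$, since minima and Gaussian smoothing preserve these properties. We can therefore use geometric step approximations, as in [Halman et al., 2009].

Put $\zeta=\epsilon c_{\min}/p$ and work from large sets to small ones. Form each term $f$ of (3.2) from the approximations already found. Replace it by an even step function $\hat f$, non-increasing in $|s|$, such that

$$f\le\hat f\le(1+\epsilon/p)f+O(\zeta).$$

This takes one bisection for each level $\zeta(1+\epsilon/p)^t$, and there are polynomially many levels. The functions are explicit in the normal density and distribution function, with slopes and relevant ranges at most exponential in the input length. Each bisection therefore takes polynomial time.

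Let the agent always choose the smallest $\hat f$. There are at most $p+1$ stages, so by induction its regret is at most

$$(1+O(\epsilon))R_\emptyset(\mu)+O(\epsilon c_{\min}).$$

If deciding at once has regret at most $c_{\min}$, then doing so is optimal. Otherwise every strategy has regret at least $c_{\min}$, and the last term is absorbed. Making this comparison to accuracy $\epsilon c_{\min}$ loses only another factor $1+O(\epsilon)$. □

## 3.3 Summary

A set of independent Gaussian covariates matters only through its price and its variance, so polynomially many sets suffice. Binary covariates have no such summary.

# Chapter 4. Sequential Communication with Binary Covariates

Section 4.1 states the main theorem. Section 4.2 reduces a problem with a limited budget to a bounded number of bundles, and Section 4.3 solves the reduced problem. Section 4.4 removes the budget.

## 4.1 The Binary Covariate Framework

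Now let $x_i\in\{0,1\}$, with $\rho_i^\sigma=\Pr(x_i=\sigma)$. The agent must pull the arm exactly when $Y>0$, and wishes to minimise its expected spending. If $Y$ is never zero, this is what minimising (3.1) becomes when the rewards are scaled up sufficiently.

Scale the coefficients to be integers, and replace $x_i$ by $1-x_i$ where necessary so that the *weights* $w_i=\alpha_i$ are positive. Define

$$W_\sigma(S)=\sum_{i\in S}w_i\mathbf 1\{x_i=\sigma\},\qquad u_1=1-\alpha_0,\qquad u_0=\alpha_0+\sum_iw_i .$$

The correct decision is known exactly when $W_\sigma(S)\ge u_\sigma$ for some $\sigma\in\{0,1\}$. We then say that the decision is *settled*.

**Theorem 4.1** *Suppose that the covariates are independent and binary. For every $\epsilon>0$ there is a randomised strategy that always settles the decision, and whose expected spending is at most $1+\epsilon$ times that of the best adaptive strategy that does so. Its total computation time is $f(\epsilon)$ times a fixed polynomial in the input length, for some function $f$.*

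The expectation includes the strategy's own randomness, and we allow coins with rational biases. The proof is completed in Section 4.4.

## 4.2 Bundling the Covariates

A strategy has *budget* $b$ if it never spends more than $b$. It may stop without settling the decision.

**Theorem 4.2** *For every $\delta>0$ there is a number $M(\delta)$ with the following property. One can compute at most $M(\delta)$ disjoint sets of covariates, called bundles, in time bounded by a function of $\delta$ times a fixed polynomial. For every strategy with budget 1, there is a randomised strategy that requests only whole bundles, whose expected spending is at most $\delta$ higher and whose probability of settling is at most $\delta$ lower.*

**Proof** We prove the statement with $17\delta$ in place of $\delta$, assuming that $1/\delta\ge20$ is an integer. Discard all covariates with $c_i>1$, and set

$$\gamma=\delta/8,\qquad m=2/\delta,\qquad L=1000/\delta^4 .$$

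Call the value $\sigma$ *rare* for covariate $i$ if $\rho_i^\sigma\le Lc_i$, and let $R_\sigma$ be the set of such covariates. Every other covariate has a *yield* $y_i^\sigma=w_i\rho_i^\sigma/c_i$, and satisfies

$$c_i<1/L\le\delta,\qquad w_i<y_i^\sigma/L\qquad(i\notin R_\sigma).\tag{4.1}$$

List the covariates outside $R_\sigma$ by decreasing yield. For $j=1,\dots,m$, let $T_{\sigma,j}$ be the shortest initial segment with price at least $j\delta$, or the whole list if there is none. Let $y_{\sigma,j}$ be the largest yield in the rest of the list, or zero if nothing remains. Define the *drift*

$$D_{\sigma,j}(S)=\sum_{i\in S\setminus(R_\sigma\cup T_{\sigma,j})}y_i^\sigma c_i .$$

We say that $S$ has *margin* $g$ if, for some $\sigma$ and $j$,

$$T_{\sigma,j}\subseteq S\quad\text{and}\quad W_\sigma(T_{\sigma,j})+W_\sigma(S\cap R_\sigma)+D_{\sigma,j}(S)\ge u_\sigma+g\,y_{\sigma,j}.\tag{4.2}$$

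The covariates of highest yield and the rare values are thus counted exactly, while the others are replaced by their means.

We use three lemmas, which are proved in Appendices II–IV. The first links margins to settling.

**Lemma 4.3** *(a) A strategy with budget 1 can be extended, at extra cost at most $3\delta$, so that it ends with margin $3\gamma$ whenever the original settles, except with probability $2\delta$. (b) For a strategy with budget 3, the probability of ending with margin $\gamma$ without settling is at most $\delta$.*

The second removes most of the covariates. The quantities in (4.2) keep their original definitions.

**Lemma 4.4** *One can compute a set of kept covariates that contains every $T_{\sigma,j}$ and has total price at most a constant $K(\delta)$, with the following property. For every strategy with budget $3/2$, there is one with budget 2 that uses only kept covariates. Its expected spending is at most $3\delta$ higher. Its probability of margin $2\gamma$ is at least the original's probability of margin $3\gamma$, less $11\delta$.*

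The third groups the covariates that remain.

**Lemma 4.5** *One can partition the kept covariates into at most $M(\delta)$ bundles with the following property. For every strategy with budget 2 on the kept covariates, there is one with budget 3 that requests only whole bundles. Its expected spending is at most $\delta$ higher. Its probability of margin $\gamma$ is at least the original's probability of margin $2\gamma$, less $3\delta$.*

Apply Lemmas 4.3(a), 4.4, 4.5 and 4.3(b), in that order. The expected spending rises by at most $7\delta$, and the probability of settling falls by at most $17\delta$. The constructions of the kept set and the bundles use only sorting and rational arithmetic. □

Only the bundles have to be computed. The imitating strategies in the lemmas serve to show that a good strategy on the bundles exists.

## 4.3 Communication with a Penalty

In the *penalty problem*, the agent may give up at any time by paying a penalty $P$. Its objective is its expected spending plus its expected penalty.

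**Theorem 4.6** *For every $\delta\in(0,1)$, there is a randomised strategy for the penalty problem whose objective is within $\delta P$ of the minimum. Its computation time is a function of $\delta$ times a fixed polynomial.*

**Proof** Take $P=1$. It suffices to obtain the error $4\delta$.

An optimal strategy spends at most 1 on average. By Markov's inequality, making it give up before its spending exceeds $1/\delta$ adds at most $\delta$ to its objective. Now apply Theorem 4.2 with accuracy $\delta^2$, taking $1/\delta$ as the unit of price. The best strategy on the resulting $M$ bundles is within $3\delta$ of the minimum.

We find a nearly best one by sparse sampling [Kearns et al., 2002]. A settled state has value 0. The value of any other state is the smaller of 1 and the minimum, over unopened bundles, of the bundle's price plus the expected value of the next state. All values lie in $[0,1]$.

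Estimate each such expectation from $N$ simulated outcomes of the bundle, valuing the next states recursively. With $h$ bundles left, let $e_h$ be the worst-case expectation of the largest error among these estimates. Then

$$e_0=0,\qquad e_h\le M(N^{-1/2}+e_{h-1}),$$

so $e_h\le M^{M+1}N^{-1/2}$ for $h\le M$. At each step the agent draws fresh estimates and takes the action that appears best. This loses at most $2M^{M+2}N^{-1/2}$ in total, which is below $\delta$ for some $N$ depending only on $\delta$. □

## 4.4 The Phased Strategy

Theorem 4.6 has an additive error, whereas the optimal spending may be spread over many scales. Algorithm 4.1 solves a sequence of penalty problems with growing penalties. The error of each phase is paid for by half of the penalty in the phase before it.

**Algorithm 4.1** Phased strategy

1. Put $n=\lceil8/\epsilon\rceil$ and draw $\xi$ uniformly from $\{0,\dots,n-1\}$.
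2. Put $B_j=2^{nj-\xi}\epsilon c_{\min}/4$. Let $J$ be the first positive index with $B_J\ge\sum_ic_i$.
3. For $j=1,\dots,J$, while the decision is unsettled, run the strategy of Theorem 4.6 from the current state, with penalty $2B_j$ and error $B_{j-1}$. No penalty is actually paid.
4. If the decision is still unsettled, request every remaining covariate.

**Proof of Theorem 4.1** Every phase uses the accuracy $\delta=2^{-n-1}$, and $J$ is polynomial in the input length. This gives the running time.

Let $C^*$ be the spending of a fixed optimal strategy, as a function of the covariates. We may assume that the decision is not settled at the outset, so $C^*\ge c_{\min}$. Fix $\xi$. Let $A_j$ be our expected spending in phase $j$, and let $P_j$ be the probability that the decision is unsettled after $j-1$ phases.

In phase $j$, one available strategy follows the optimal strategy from its beginning, reusing any known values. It gives up just before the optimal strategy's own spending would exceed $B_j$. Its spending plus penalty is at most

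$$\min(C^*,B_j)+2B_j\mathbf 1\{C^*>B_j\}.$$

The phase is within $B_{j-1}$ of this strategy, conditionally on the state in which it starts. Taking expectations over the event that it starts, and using $\min(C^*,B_{j-1})\le B_{j-1}$, we obtain

$$A_j+2B_jP_{j+1}\le2B_{j-1}P_j+\mathrm E\big[\min(C^*,B_j)-\min(C^*,B_{j-1})\big]+2B_j\Pr(C^*>B_j).\tag{4.3}$$

These inequalities telescope. Step 4 costs at most $B_JP_{J+1}$ on average, so the total expected spending is at most

$$2B_0+\mathrm EC^*+2\,\mathrm E\sum_{j\ge1}B_j\mathbf 1\{B_j<C^*\}.$$

As $j$ and $\xi$ vary, the exponents $nj-\xi$ are distinct integers. The average of the last sum over $\xi$ is therefore at most $2C^*/n$. The expected spending is at most

$$\epsilon c_{\min}/2+(1+4/n)\,\mathrm EC^*\le(1+\epsilon)\,\mathrm EC^* .\qquad\square$$

## 4.5 Summary

At each scale of spending, a bounded number of bundles is almost as useful as the full set of covariates. The approximations affect only what the agent requests. It stops on the exact totals $W_\sigma(S)$, so its decision is always correct.

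# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

With one arm, known parameters and independent covariates, we have replaced an exponential search over requests by approximation schemes that compete with every adaptive strategy. For Gaussian covariates the guarantee is on the regret (3.1). For binary covariates it is on the cost of reaching the correct decision with certainty, and it lowers the ratio for evaluating linear threshold functions from 3 to $1+\epsilon$.

## 5.2 Future Work

The function $f$ in Theorem 4.1 is far too large for practical use, and we do not know whether it can be made polynomial in $1/\epsilon$. We have not obtained a scheme for the regret (3.1) with binary covariates and arbitrary stakes. Correlated covariates, several arms sharing the same requests, and parameters that must be learnt also lie outside our results.

# Appendix I

**Proof of Lemma 3.2:** We use the counting device of [Chekuri and Khanna, 2005]. Round each price up to a number $c_i'$ of the form $c_{\min}(1+\epsilon)^\ell$. Covariates with the same rounded price form a class, which we order by decreasing variance. Put $h=\lceil1+\log_{1+\epsilon}(p/\epsilon)\rceil$, and let $\kappa$ be the largest power of two not exceeding $\epsilon/h$.

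The empty set maps to itself. For any other $S$, let $B$ be the least number of the form $2^tc_{\min}$ with $B\ge c'(S)$, so that $B<2c'(S)$. Form $\tilde S$ as follows.

- Include every class whose price is at most $\epsilon B/p$.
- At most $h$ classes have prices in $(\epsilon B/p,B]$. In each of these, round the $c'$-spending of $S$ up to a multiple of $\kappa B$. Include the longest initial segment that this allowance pays for.

In every class, $\tilde S$ takes at least as many covariates as $S$, and takes those of largest variance. Hence $v(\tilde S)\ge v(S)$. Also

$$c(\tilde S)\le c'(S)+\epsilon B+h\kappa B\le(1+4\epsilon)(1+\epsilon)c(S)\le(1+9\epsilon)c(S).$$

When $S$ grows, the grid of multiples of $\kappa B$ is replaced by a subset of itself. No allowance can then fall, so the map preserves inclusion.

Finally, $\tilde S$ is determined by $B$ and by at most $h$ non-negative integers with sum at most $h+2h/\epsilon$. There are polynomially many values of $B$, and $2^{O(h/\epsilon)}=(2p/\epsilon)^{O(1/\epsilon^2)}$ such vectors. Let $\mathcal F$ consist of all the sets they define, together with the empty set. □

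# Appendix II

**Proof of Lemma 4.3:** Consider a strategy with budget 3. Fix $\sigma$ and $j$, and write $T=T_{\sigma,j}$ and $y=y_{\sigma,j}$. As requests are made, the difference

$$W_\sigma\big(S\setminus(R_\sigma\cup T)\big)-D_{\sigma,j}(S)\tag{A-1}$$

is a martingale. By (4.1), covariate $i$ contributes variance at most $w_i^2\rho_i^\sigma=w_iy_i^\sigma c_i\le y^2c_i/L$. The final variance is therefore at most $3y^2/L$.

By Chebyshev's inequality, the final value of (A-1) is at most $\gamma y$ in absolute value for all $2m$ pairs $(\sigma,j)$, except with probability $6m/(L\gamma^2)\le\delta$. On this event, margin $\gamma$ implies $W_\sigma(S)\ge u_\sigma$. This proves (b).

For (a), suppose that the strategy stops with $W_\sigma(S)\ge u_\sigma$ and $c(S)\le1$. Choose the least $j$ with $c(T_{\sigma,j}\setminus S)\ge\delta$, or $j=m$ if there is none. Define $T$ and $y$ as before, and request $T\setminus S$. Consecutive segments differ in price by at most $2\delta$, and the first costs at most $2\delta$. The extra cost is thus at most $3\delta$.

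We claim that $W_\sigma$ rises by at least $4\gamma y$, except with probability $\delta$. If no suitable $j$ existed, then $c(T_{\sigma,m})<2$, so $y=0$ and the claim is trivial. Otherwise the rise is at least

$$\sum_{i\in T\setminus S}\frac{y}{y_i^\sigma}\,w_i\mathbf 1\{x_i=\sigma\}.$$

Given the past, this sum has mean $y\,c(T\setminus S)\ge8\gamma y$ and variance at most $3\delta y^2/L$. Chebyshev's inequality proves the claim. The bound on (A-1), applied to the extended strategy, now gives margin $3\gamma$. □

# Appendix III

Both remaining proofs run the given strategy on *reports* in place of true values. We write $S$ for the set that it requests and $\tilde S$ for the set actually bought. Each report will have the correct law given the earlier reports, so the simulated run has the law of a true run. The proofs share two devices.

**Types.** The *type* of covariate $i$ records its membership of each $R_\sigma$ and each $T_{\sigma,j}$. Whenever $i\notin R_\sigma\cup T_{\sigma,j}$, it also records $\lfloor8y_i^\sigma/(\gamma y_{\sigma,j})\rfloor$. The number of types is bounded in terms of $\delta$.

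Suppose that $c(S)\le2$ and that $c(\tilde S\cap G)\ge(1-\gamma/8)\,c(S\cap G)$ for every type $G$. Then

$$D_{\sigma,j}(\tilde S)\ge D_{\sigma,j}(S)-\gamma y_{\sigma,j}/2\qquad\text{for all }\sigma,j.\tag{A-2}$$

Indeed, the differences in yield and in price each lose at most $\gamma y_{\sigma,j}/8$ per unit of $c(S)$.

**The Poisson clock.** Let $q_i=\min(\rho_i^0,\rho_i^1)$. When $q_i<1/2$, say that $i$ *jumps* if it takes its less likely value.

Given a list of such covariates, lay intervals of lengths $q_i$ end to end, in the order of the list. Use (F1) to couple each jump indicator to the number of points of a unit-rate Poisson process in its interval. An agent that buys an initial segment of the list can generate the process on the corresponding intervals, by sampling from its conditional law given the values seen.

The simulated requests consume the same process from time zero, in their own order. A request for $i$, which need not be on the list, is answered by (F1) from the next unused interval of length $q_i$. The agent buys further along the list only when it needs more of the process. The reports have the correct law because the increments are independent.

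A *fault* is a failure of one of these couplings. In the absence of faults, each reported jump is matched through its Poisson point with a true jump of a distinct bought covariate.

**Proof of Lemma 4.4:** Keep the *core* $T_{0,m}\cup T_{1,m}$, which is a union of types and has price at most 6. For a threshold $\eta$, divide every other type into classes of three kinds.

- *Dear* classes contain the covariates with $c_i>\eta$. Within a class, prices agree to a factor $1+\gamma/8$, and the probabilities $\rho_i^1$ agree to within $\delta\eta$.
- *Active* classes contain the covariates with $c_i\le\eta$ and $\delta c_i<q_i\le Lc_i$. Within a class, the ratios $q_i/c_i$ agree to a factor $1+\delta$.
- The remaining covariates of the type form one *passive* class.

The number of active and passive classes has a bound $K'$ that depends only on $\delta$. Set $\eta=\min(\delta/K',\delta/L^2)$. A covariate with $c_i\le\eta$ then has at most one rare value, and taking that value is a jump.

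Order each class by decreasing weight. Cut it into consecutive blocks with prices in $[2,3]$, allowing the last block to be cheaper. Keep the first $N=\lceil L/\delta\rceil$ blocks. The total price kept is bounded by a function $K(\delta)$.

Now take a strategy with budget $3/2$. For some $t\le N$, its expected spending on the $t$-th blocks of all classes together is at most $3/(2N)$. In each class with more than $t$ blocks, call block $t$ the *reservoir*. Requests to the reservoir or to later blocks are *diverted*, as follows.

- In a dear class, buy the next unused reservoir covariate. Report its value, altered with probability at most $\delta\eta$ so as to have the correct law.
- In an active class, use a Poisson clock on the reservoir.
- In a passive class, draw the report privately.

All other requests are bought and reported truthfully. At the end, in each active or passive class, buy further reservoir covariates until the spending on the reservoir reaches the price of the diverted requests.

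A reservoir has price at least $2>(1+\delta)\cdot3/2$, so it never runs out. The extra spending is at most $3\delta/2+K'\eta\le3\delta$ on every run, and (A-2) applies.

We exclude four events, with total probability at most $11\delta$:

| Event | Probability at most |
|---|---|
| A rare value is reported for a covariate in a $t$-th block | $2L\cdot3/(2N)\le3\delta$ |
| A report in a dear class is altered | $\delta\eta\cdot3/(2\eta)\le2\delta$ |
| A fault occurs for a requested or bought covariate | $L^2\eta\,(3/2+2)\le4\delta$ |
| A rare value is reported in a passive class | $2\delta$ |

Outside these events, every rare value reported for a diverted request is matched with the same value on a distinct bought covariate. That covariate has the same type and at least the same weight. Hence the true $W_\sigma(\tilde S\cap R_\sigma)$ is at least the reported $W_\sigma(S\cap R_\sigma)$. The core is reported truthfully, so by (A-2) a reported margin $3\gamma$ gives a true margin $2\gamma$. □

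# Appendix IV

**Proof of Lemma 4.5:** Only kept covariates are considered here. Let $\beta>0$ be a small rational number, to be chosen last in terms of $\delta$. Constants in $O(\cdot)$ depend on $\delta$ but not on $\beta$.

**Step 1: the bundles.** Call a covariate *solo* if $c_i>\beta^{22}$. Each solo covariate is a bundle by itself. Call any other covariate *sparse* if $q_i\le\beta^{-10}c_i$, and *dense* otherwise. For small $\beta$, every member of $R_\sigma$ is either solo, or sparse with less likely value $\sigma$.

The sparse covariates satisfy

$$q_i\le\beta^{12},\qquad\sum q_i\le K\beta^{-10},\qquad\sum q_i^2\le K\beta^2.\tag{A-3}$$

Order them by weight and cut them into $O(\beta^{-11})$ consecutive *bins*, each with $\sum q_i\le2\beta$. Those with the same type, bin and less likely value form a *Poisson list*, which we order by decreasing $q_i/c_i$.

Next, order the dense covariates of each type $G$ by decreasing weight. The *head* of $G$ is the shortest initial segment with $\sum q_i\ge\beta^{-9}$, or all of them if there is none. It costs at most $2\beta$ and forms one bundle.

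If no dense covariate of $G$ remains, put $s_G=0$. Otherwise let $\theta$ be the largest remaining weight, and define

$$v_i=w_i^2q_i(1-q_i),\qquad s_G^2=\beta^{-9}\theta^2+\sum_{i\text{ remaining}}v_i .$$

The remaining covariates with $v_i/c_i\ge\beta^3s_G^2$ form a *Brownian list*, ordered by decreasing $v_i/c_i$. The others form a *quiet list*, whose total variance is at most $K\beta^3s_G^2$.

Cut every list into consecutive bundles with prices in $[\beta^{22},2\beta^{22}]$, allowing the last to be cheaper. The number of bundles is bounded in terms of $\delta$ and $\beta$.

**Step 2: the imitation.** Buy all the heads at the start, and buy solo covariates when they are requested. Both kinds are reported truthfully. Reports for quiet covariates are drawn privately in advance. Each Poisson list has its own Poisson clock, and is bought one bundle at a time.

Each Brownian list has a similar clock. By (F2), embed its centred variables $w_i(x_i-\rho_i^1)$ successively in a Brownian motion, in the order of the list. The agent generates the path over the bought covariates from its conditional law. It buys another bundle only when it needs more of the path, and it continues the path freely once the list is exhausted. Requests are answered by a second sequence of embeddings in the same motion, starting at time zero and following the order of the requests. The strong Markov property gives these reports the correct law.

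At the end, buy further non-solo bundles within each type until the spending on its non-solo covariates is at least that of $S$. Then (A-2) holds. Moreover, any type contained in $S$ is also contained in $\tilde S$.

**Step 3: a good event.** Except with probability $O(\beta)$, the following three statements hold.

1. There are no faults.
2. In both embeddings for the Brownian list of each type $G$, the elapsed time after every covariate is within $\beta^4s_G^2$ of the accumulated variance.
3. For each type $G\subseteq S$, the true and reported values of $W_\sigma$ on its dense covariates differ by at most $\beta s_G$.

Statement 1 follows from (A-3).

For statement 2, the difference is a martingale. By (F2) its variance is at most $4\theta^2\sum v_i\le4\beta^9s_G^4$. Doob's inequality bounds the failure probability by $4\beta$ for each embedding.

For statement 3, both embeddings end within $\beta^4s_G^2$ of the same deterministic time, by statement 2. The motion oscillates by more than $\beta s_G/2$ over that window with probability $O(\beta^2)$. By Chebyshev's inequality, the two totals for the quiet list differ by more than $\beta s_G/2$ with probability $O(\beta)$.

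**Step 4: the cost.** A further bundle of a Poisson list is bought only when the bought segment has a smaller total $q$ than the covariates requested from that list. The bought segment has the best ratios $q_i/c_i$, so its price is also smaller. The excess cost is therefore at most one bundle for each list.

In a Brownian list, on the good event, a further bundle is bought only when the bought variance exceeds the requested variance by at most $2\beta^4s_G^2$. The bought segment has the best ratios $v_i/c_i$, and every ratio is at least $\beta^3s_G^2$. The excess cost is therefore at most $2\beta$ plus one bundle.

The heads cost $O(\beta)$, and the final purchases overshoot by at most one bundle for each type. Hence $c(\tilde S)\le c(S)+O(\beta)$ on the good event. We stop the imitation if its spending is about to exceed 3, which never happens on that event. The expected extra spending is then $O(\beta)$.

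**Step 5: anti-concentration.** Let $s_G>0$. We claim that the value of $W_\sigma$ on the dense covariates of $G$ lies in any given interval of length $\beta s_G$ with probability $O(\beta)$.

If the variance outside the head is at least $s_G^2/2$, this follows from (F3), since $\theta\le\beta^{9/2}s_G$. Otherwise $s_G\le\sqrt2\,\beta^{-9/2}\theta$, so the interval is covered by $O(\beta^{-7/2})$ intervals of length $\theta/2$. By (F4), applied to the head, each of these has probability $O(\beta^{9/2})$. This proves the claim.

Fix $\sigma$, $j$ and a set $H\subseteq R_\sigma$. Let $Z(H)=W_\sigma(T_{\sigma,j}\cup H)$, computed from the true values. A sparse covariate contributes a constant, plus a change of $+w_i$ or $-w_i$ if it jumps. Define $Z^+(H)\ge Z(H)$ by two modifications:

- add $\beta s_G$ for each type $G\subseteq T_{\sigma,j}$;
- in each change $+w_i$ use the largest weight in the bin of $i$, and in each change $-w_i$ use the smallest.

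The first modification moves the law by $O(\beta)$ in Kolmogorov distance, by the claim.

For the second, (F1) and (A-3) let us replace both sums of changes by compound Poisson sums, with error $O(\beta^2)$. These have the same total rate $\Lambda$, which we may assume is positive. Only the changes from one bin can be moved across any given level, so the two jump laws are within Kolmogorov distance $2\beta/\Lambda$. Conditioning on the number of jumps shows that the sums are within $2\beta$.

By independence, and because $Z\le Z^+$, every fixed $z$ satisfies

$$\Pr\big(Z(H)<z\le Z^+(H)\big)=O(\beta).\tag{A-4}$$

**Step 6: stability for all strategies at once.** Call the true outcome *unstable* if

$$Z(H)<u_\sigma-a\gamma y_{\sigma,j}/2\le Z^+(H)\tag{A-5}$$

for some $\sigma$, $j$, $H\subseteq R_\sigma$ and integer $|a|\le8/\gamma$. This event does not depend on the strategy.

The number of covariates that take a rare value has mean at most $2LK$. It is therefore at most $n_0=2LK/\delta$, except with probability $\delta$.

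Now $Z(H)$ and $Z^+(H)$ depend on $H$ only through those of its members that take the value $\sigma$. Suppose that there are at most $n_0$ rare values and that some $H$ satisfies (A-5). Then an independent, uniformly random subset of $R_\sigma$ satisfies (A-5) with probability at least $2^{-n_0}$. Averaging (A-4) over that random subset, and summing over $\sigma$, $j$ and $a$, gives

$$\Pr(\text{unstable})\le\delta+2^{n_0}O(\beta).$$

The number $n_0$ depends only on $\delta$. We can therefore choose $\beta$ so that this probability is at most $2\delta$, the good event fails with probability at most $\delta$, and the extra spending in Step 4 is at most $\delta$.

**Step 7: the margin.** Suppose that the good event holds and that the outcome is stable. Suppose also that the reports give $S$ margin $2\gamma$ for the pair $(\sigma,j)$. Write $T=T_{\sigma,j}$, $y=y_{\sigma,j}$ and $D=D_{\sigma,j}(S)$, so that $0\le D\le2y$. Since $T\subseteq S$ is a union of types, we have $T\subseteq\tilde S$.

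Let $H$ consist of the solo members of $S\cap R_\sigma$, together with the covariates whose true jumps are matched with reported jumps in $S\cap R_\sigma$. Then $H\subseteq\tilde S\cap R_\sigma$.

Every Poisson list in $T$ has been requested in full, so it has equally many true and reported jumps. Matched jumps lie in the same bin. Together with statement 3, this shows that the reported value of $W_\sigma(T)+W_\sigma(S\cap R_\sigma)$ is at most $Z^+(H)$. By (4.2),

$$Z^+(H)\ge u_\sigma+2\gamma y-D .$$

Choose an integer $a$ with $D-2\gamma y\le a\gamma y/2\le D-3\gamma y/2$, taking $a=0$ if $y=0$. Then $|a|\le8/\gamma$ and $Z^+(H)\ge u_\sigma-a\gamma y/2$. Stability gives

$$Z(H)\ge u_\sigma-a\gamma y/2\ge u_\sigma-D+3\gamma y/2 .$$

Adding (A-2), we obtain for the true values

$$W_\sigma(T)+W_\sigma(\tilde S\cap R_\sigma)+D_{\sigma,j}(\tilde S)\ge u_\sigma+\gamma y .$$

So $\tilde S$ has margin $\gamma$. The excluded events have total probability at most $3\delta$. □
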